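# Certification of Tight Real Inequalities

Claude

*Autonomous unpublished manuscript*

## Finite Convergence with Stationary Templates

**Abstract.** We study exact lower bounds for multivariate functions built from semialgebraic operations and solutions of polynomial differential equations, such as exp, arctan, erf, and the Airy, Bessel and elliptic functions. The nonlinear template method of Allamigeon, Gaubert, Magron and Werner produces bounds that converge to the minimum, but in general they never reach it. We add one step to the method: each polynomial template is bounded only over its stationary points, which the differential equations describe algebraically. We prove that the resulting method converges finitely, after a number of rounds linear in the number of lifting variables. No nondegeneracy assumption or constraint qualification is needed, and the minimizers may form a singular transcendental set of any dimension. Consequently, every true inequality of this class on a compact set has an exact certificate, made of finitely many maxplus parabolas and sums of squares identities.

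## 1 Introduction

### 1.1 Certification of Tight Inequalities

The nonlinear template method [1] was designed for the inequalities of the Flyspeck project. It encloses each transcendental function between semialgebraic ones, for instance suprema and infima of parabolas, and then solves a sums of squares (SOS) relaxation. Its convergence theorem [1, Sect. 4.4] states that, along the net of precisions:

- the approximations converge uniformly;
- their minima converge to the true minimum;
- the limit points of their minimizers are global minimizers.

This accounts for strict inequalities. It does not cover an inequality with a case of equality, even a very simple one.

**Example 1.** Let $f(\mathbf x):=e^{x_1}-e^{x_2}(1+x_1-x_2)$ on $K:=[0,1]^2$. Then $f\ge0$, with equality on the diagonal. A semialgebraic function agrees with $\exp$ at only finitely many points of $[0,1]$. Hence, whichever semialgebraic bounds replace the two exponentials, the resulting under-approximation of $f$ is negative at all but finitely many points of the diagonal. Subdividing $K$ into finitely many boxes does not help.

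### 1.2 Global Optimization with Special Functions

We work with the following dictionary $\mathcal D$.

**Definition 1.** A function $r$ on a compact interval $I$ is *admissible* if it is a component of a solution $\phi:I\to\mathbb R^d$ of a system $\phi'(u)=F(u,\phi(u))$, where $F$ is polynomial. The dictionary $\mathcal D$ consists of the admissible functions and the inverses of the injective ones.

The functions $\exp$, $\sin$, $\cos$, $\tan$ and $\arctan$ are admissible on compact intervals of their domains. So are $\log$ and the real powers on compact intervals of $(0,\infty)$. The functions $\arcsin$ and $\arccos$ are inverses, so they are allowed on all of $[-1,1]$. Rational powers are semialgebraic. Thus all the functions listed in [1] are covered, except for an irrational power whose base reaches zero. The dictionary also contains erf, the Jacobi elliptic functions, and every D-finite function away from the singular points of its equation.

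As in [1], $\langle\mathcal D\rangle^{\rm sa}$ denotes the functions obtained from polynomials by $+,-,\times,/$, roots, $|\cdot|$, $\sup$, $\inf$ and composition with elements of $\mathcal D$. For $f,f_1,\dots,f_l\in\langle\mathcal D\rangle^{\rm sa}$, we consider

$$f^*:=\min_{\mathbf x\in K}f(\mathbf x),\qquad K:=\{\mathbf x\in\mathbb R^n: f_1(\mathbf x)\ge0,\dots,f_l(\mathbf x)\ge0\}.\tag{1.1}$$

Membership in $K$ includes the requirement that all the expressions are defined. We assume that $K$ is nonempty and compact.

### 1.3 Exact Certification in the Literature

For polynomial problems, Lasserre's hierarchy [13] converges finitely under nondegeneracy conditions [19]. Its optimal worst-case rates at order $k$ were recently announced in [6]: $(\log k)^4/k^2$ in general, and $k^{-4}$ under a constraint qualification. Exponential rates hold for trigonometric problems with nondegenerate minimizers [3]. Finite convergence can also be obtained by adding first-order optimality conditions, an idea due to Nie, Demmel and Sturmfels [20] and developed in [17]. The Krivine–Stengle Positivstellensatz [24] certifies every true semialgebraic inequality.

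For transcendental problems, the completeness guarantees of approximation methods require a margin. This applies to [1] and to $\delta$-decision procedures [10]. The prover MetiTarski [2] substitutes separate bounds for each function, and this step meets the obstacle of Example 1.

The closest result is due to Henrion, Ibrahim and Magron [11]. They construct exact SOS certificates from the differential equation, for a polynomial that is *strictly* positive along a D-finite trajectory in *one* variable. Differential equations are also used for certification in barrier methods [22] and in invariance proofs [21].

In logic, Berarducci and Gallinaro axiomatize the real exponential field assuming Schanuel's conjecture [4]. Kovalyov proves an unconditional completeness theorem for universal sentences in which $\exp$ is applied to a single variable [12]. Miller uses resolution of singularities to reduce decision problems for quasianalytic functions to approximation and identity oracles [16]. These works do not provide SOS relaxations of Problem (1.1).

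### 1.4 Contribution

We replace the asymptotic convergence theorem of [1] by a finite one. In [1], each iteration gives $f^*\ge f^*_{\rm sa}\ge f^*_{\rm pop}$, where the last two numbers are the values of the semialgebraic approximation and of its SOS relaxation. For the extension studied here, **both inequalities become equalities at a finite precision, for every instance of (1.1)** (Theorem 2). This has three consequences.

- **Exact certificates.** Every true inequality $f\ge0$ on $K$ follows from finitely many parabolas by SOS identities (Corollary 1). Compared with the existence statement of [11], we allow zeros, several variables, nonlinear differential equations and nonsmooth operations.
- **Exact minimizers.** If the set of minimizers is semialgebraic, for instance finite, it is recovered at a finite precision (Corollary 2).
- **Fixed size with inexact data.** Accuracy $\varepsilon$ is reached by semidefinite programs whose size does not depend on $\varepsilon$, with control points and templates given to $O(\log(1/\varepsilon))$ digits (Corollary 3).

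Example 1 shows that some extension of the method is necessary. Ours combines the parabolas of [1], the template sets of [23] and the gradient equations of [20]. The new result is that this combination, when iterated, is complete.

The paper is laid out as follows. Sect. 2 describes the SOS relaxations and the lifting. Sect. 3 introduces the templates. Sect. 4 gives the algorithm and its convergence results, and Sect. 5 works out two examples. The geometric statement behind the main theorem is proved in Appendix A.

## 2 Application of SOS to Tight Problems

### 2.1 Krivine–Stengle Relaxations

Let $X=\{g_1\ge0,\dots,g_l\ge0\}$ be described by polynomials, an equation being counted as two inequalities. Let $P_k(X)$ be the cone of polynomials $\sum_J\sigma_J\prod_{i\in J}g_i$, where $J$ ranges over the subsets of $\{1,\dots,l\}$ and each $\sigma_J$ is an SOS of degree at most $2k$.

For a polynomial $w$, let $\operatorname{sos}_k(w,X)$ be the supremum of the numbers $\mu$ for which

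$$\sigma_1\,(w-\mu)=(w-\mu)^{2j}+\sigma_2\qquad\text{for some }\sigma_1,\sigma_2\in P_k(X),\ 0\le j\le k.\tag{2.1}$$

For given $\mu$ and $j$, this is a semidefinite feasibility problem. Identity (2.1) implies $w\ge\mu$ on $X$, by comparing signs.

**Theorem 1 (Krivine–Stengle [24], with the degree bounds of [15]).** *If $w\ge\mu$ on $X$, then (2.1) holds for some $k$ that depends only on the number of variables and on the number and degrees of the polynomials.*

The cone $P_k(X)$ can only grow when $k$ increases, when a constraint is added, or when $g_i$ is replaced by $g_i-c$ with $c\ge0$. Hence these operations do not decrease $\operatorname{sos}_k(w,X)$.

**Remark 1.** Lasserre's relaxations, as used in [1], give the same bound if lifting variables are added. Take $\mu=0$ and write $g_i=z_i^2$. Represent $\min(w,0)$ by $-z^2$, so that $z^2(z^2+w)=0$. Multiplying (2.1) by $z^4$ shows that $-z^{4j+4}$ is an SOS modulo these equations. For every $\varepsilon>0$, the univariate polynomial $\varepsilon-z^2+cz^{4j+4}$ is an SOS when $c$ is large. Thus Lasserre's bound for $\min(w,0)$ equals $0$ at a finite order. The last step is borrowed from [18].

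### 2.2 Lifting to a Torus

Let $N$ be the number of transcendental nodes in (1.1). Node $j$ comes with an interval $I_j=[c_j-\rho_j,c_j+\rho_j]$, where $\rho_j>0$, and with a solution $\phi_j$ of $\phi_j'=F_j(u,\phi_j)$.

We introduce a variable $u_j$, a vector $\mathbf y_j$ standing for $\phi_j(u_j)$, and a variable $v_j$ subject to

$$(u_j-c_j)^2+v_j^2=\rho_j^2 .\tag{2.2}$$

Collect these variables in $\xi=(u_j,v_j,\mathbf y_j)_{j\le N}\in\mathbb R^M$, and set

$$\Gamma:=\{\xi:\ (2.2)\text{ holds and }\mathbf y_j=\phi_j(u_j)\text{ for all }j\},$$

$$D_j:=v_j\Big(\frac{\partial}{\partial u_j}+F_j(u_j,\mathbf y_j)\cdot\frac{\partial}{\partial\mathbf y_j}\Big)+(c_j-u_j)\frac{\partial}{\partial v_j}.$$

Each $\phi_j$ extends analytically beyond $I_j$. Hence $\Gamma$ is a compact analytic $N$-dimensional torus. The polynomial vector fields $D_j$ commute, are tangent to $\Gamma$, and form a basis of each of its tangent spaces. We write $Dw:=(D_1w,\dots,D_Nw)$.

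Semialgebraic nodes are represented by further variables $\mathbf z$, following Lasserre and Putinar [14]. At an admissible node, the argument is set equal to $u_j$ and the value is a component of $\mathbf y_j$. At an inverse node, these roles are exchanged. This gives a basic closed semialgebraic set $Z$ and a coordinate $z_f$ such that

$$\{(\mathbf x,z_f):(\mathbf x,\mathbf z,\xi)\in Z,\ \xi\in\Gamma\}=\{(\mathbf x,f(\mathbf x)):\mathbf x\in K\}.\tag{2.3}$$

All nodes are continuous on $K$, so after adding a ball constraint we may assume that $Z$ is compact. The only transcendental constraint left is $\xi\in\Gamma$.

## 3 Maxplus Approximations and Stationary Templates

### 3.1 Maxplus Approximations

Fix a bound $\gamma$ on the absolute values of the second derivatives of all components of the $\phi_j$. Let $s=(s_1,\dots,s_N)$, where $s_j\subset I_j$ is a nonempty finite set of *control points*. Define $T^0(s)\subset\mathbb R^M$ by (2.2) and the componentwise inequalities

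$$|\mathbf y_j-\phi_j(a)-\phi_j'(a)(u_j-a)|\le\frac\gamma2(u_j-a)^2,\qquad a\in s_j,\ j\le N.\tag{3.1}$$

These are the parabolas of [1, Sect. 3.2]. The set $T^0(s)$ is compact and contains $\Gamma$. By Taylor's formula, its points satisfy, componentwise,

$$|\mathbf y_j-\phi_j(u_j)|\le\gamma\operatorname{dist}(u_j,s_j)^2.\tag{3.2}$$

### 3.2 Stationary Templates

A *template* is any polynomial $w\in\mathbb R[\xi]$. Let $T\supset\Gamma$ be compact. The minimum of $w$ on $\Gamma$ is attained at a point where $Dw=0$. Therefore

$$w\ge\alpha_w\ \text{ on }\Gamma,\qquad\text{where }\ \alpha_w:=\min\{w(\xi):\xi\in T,\ Dw(\xi)=0\}.\tag{3.3}$$

The inequality $w\ge\alpha_w$ need not hold on all of $T$, so it can be used to cut $T$. The smaller set may then improve the bounds of other templates.

## 4 The Stationary Template Algorithm

### 4.1 Description of the Algorithm

A *precision* is a pair $p=(s,\mathcal W)$, where $\mathcal W$ is a finite set of templates. Precisions form a directed set under inclusion.

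> **Algorithm** `stationary_optim`
>
> **Input:** the lifted problem, a precision $p=(s,\mathcal W)$, a relaxation order $k$.
>
> 1. Set $T:=T^0(s)$.
> 2. Repeat $2M+1$ times:
>    - for every $w\in\mathcal W$, compute $\alpha_w:=\operatorname{sos}_k(w,\,T\cap\{Dw=0\})$;
>    - add to $T$ the constraints $w\ge\alpha_w$ for which $\alpha_w>-\infty$.
> 3. Return $m_{p,k}:=\operatorname{sos}_k(z_f,\,Z\cap\{\xi\in T\})$.

We also consider the *exact run*, in which each $\operatorname{sos}_k$ is replaced by the true minimum. We denote its set after $\ell$ rounds by $T_p^\ell$, its final set by $T_p:=T_p^{2M+1}$, and its output by $m_p$.

**Lemma 1.** *One has $\Gamma\subset T_p^\ell$ and $m_{p,k}\le m_p\le f^*$. The sets $T^\ell_p$ are nonincreasing in $p$, and $m_{p,k}$ is nondecreasing in $p$ and $k$. Moreover, $m_{p,k}=m_p$ once $k$ exceeds a bound depending only on the number of variables and on the number and degrees of the polynomials involved.*

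*Proof.* We use induction on the rounds. The inclusion follows from (3.3), and it gives $m_p\le f^*$ by (2.3). Each computed bound is at most the corresponding bound of the exact run. Enlarging $p$ or $k$ can only add constraints and raise bounds, by the observation after Theorem 1. The last assertion follows by applying Theorem 1 to each minimum of the exact run. ∎

### 4.2 Finite Convergence of the Method

The main step is the following separation property. The set $S$ need not be closed, and its closure may meet $\Gamma$ in a set of any dimension.

**Proposition 1 (Exact separation).** *For every semialgebraic set $S\subset\mathbb R^M$ disjoint from $\Gamma$, there is a precision $p_0$ such that $S\cap T_p=\emptyset$ for all $p\ge p_0$.*

The proof is given in Appendix A.

**Theorem 2 (Finite convergence).** *For every instance of Problem (1.1), there are a precision $p_0$ and an order $k_0$ such that*

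$$m_{p,k}=m_p=f^*\qquad\text{for all }p\ge p_0,\ k\ge k_0 .$$

*Proof.* Let $S$ be the projection of $Z\cap\{z_f<f^*\}$ on the variables $\xi$. It is semialgebraic by the Tarski–Seidenberg theorem, and it is disjoint from $\Gamma$ by (2.3). Proposition 1 gives $p_0$ with $S\cap T_{p_0}=\emptyset$, that is, $m_{p_0}\ge f^*$. Lemma 1 gives the remaining assertions. ∎

**Corollary 1 (Exact certificates).** *The inequality $f\ge0$ holds on $K$ if and only if there are control points $s$ and polynomials $w_1,\dots,w_L$ such that each of the following inequalities has a certificate (2.1) with $\mu=0$:*

$$\begin{aligned}
w_i&\ge0&&\text{on }\ T^0(s)\cap\{w_1\ge0,\dots,w_{i-1}\ge0,\ Dw_i=0\},\qquad 1\le i\le L,\\
z_f&\ge0&&\text{on }\ Z\cap\{\xi\in T^0(s),\ w_1\ge0,\dots,w_L\ge0\}.
\end{aligned}$$

*Proof.* Given such certificates, (3.3) shows successively that each $w_i$ is nonnegative on $\Gamma$. Then $f\ge0$ on $K$ by (2.3). Conversely, list the polynomials $w-\alpha_w$ produced by the exact run at precision $p_0$, round by round, and apply Theorem 1. ∎

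For $\mathbf x\in K$, let $t_p^-(\mathbf x)$ and $t_p^+(\mathbf x)$ be the minimum and the maximum of $z_f$ over the points $(\mathbf x,\mathbf z,\xi)\in Z$ with $\xi\in T_p$. The next corollary strengthens the other two convergence statements of [1].

**Corollary 2 (Approximations and minimizers).**

1. *If $g^-,g^+$ are semialgebraic functions with $g^-\le f\le g^+$ on $K$, then $g^-\le t_p^-\le f\le t_p^+\le g^+$ on $K$ for all large $p$. In particular, $t_p^\pm\to f$ uniformly.*
2. *Let $U$ be a semialgebraic set containing the minimizers of $f$ on $K$. For all large $p$, every minimizer of $z_f$ on $Z\cap\{\xi\in T_p\}$ has $\mathbf x\in U$. If the set of minimizers of $f$ is itself semialgebraic, the two problems eventually have the same minimizers $\mathbf x$.*

*Proof.* Apply Proposition 1 to the projections of $Z\cap\{z_f<g^-(\mathbf x)\}$, $Z\cap\{z_f>g^+(\mathbf x)\}$ and $Z\cap\{z_f\le f^*,\ \mathbf x\notin U\}$. Uniform convergence follows by choosing polynomials $g^\pm$ close to $f$. Once $m_p=f^*$, every true minimizer also minimizes the relaxation. ∎

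The data of $p_0$ are real numbers. They can be rounded without increasing the size of the semidefinite programs.

**Corollary 3 (Inexact data).** *There are $C,\kappa>0$ and an order $k$ with the following property. Let $p$ be obtained from $p_0$ by moving the control points within their intervals, and changing the coefficients of the templates, by at most $\varepsilon\le1$, without increasing degrees. Then $0\le f^*-m_{p,k}\le C\varepsilon^{1/\kappa}$.*

*Proof.* By Lemma 1, a single order $k$ gives $m_{p,k}=m_p$ for all these $p$.

For $e>0$, weaken the exact run at $p_0$ as follows: add $e$ to the right side of (3.1), replace $Dw=0$ by $|Dw|\le e$, and cut by $w\ge\alpha_w-2e$. Denote the resulting sets by $\widetilde T^\ell(e)$ and the output by $\widetilde m(e)$.

By compactness and induction on $\ell$, the sets $\widetilde T^\ell(e)$ decrease to $T^\ell_{p_0}$ as $e\downarrow0$. Hence $\widetilde m(e)\to f^*$. Since $\widetilde m$ is bounded and semialgebraic, $f^*-\widetilde m(e)=O(e^{1/\kappa})$ for some $\kappa$.

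All the sets $T^0_p$ lie in a fixed compact set. On that set, the parabolas, the templates and their derivatives differ from those of $p_0$ by at most $e:=C'\varepsilon$. Induction on $\ell$ gives $T_p^\ell\subset\widetilde T^\ell(e)$, so $m_p\ge\widetilde m(e)$. ∎

## 5 Examples

**Example 2.** We return to Example 1. Take $\gamma=\exp(1)$, the control points $\{0,1\}$ for both exponentials, and the single template $w=y_1-y_2(1+u_1-u_2)$. The parabolas give the exact value of $y_j$ when $v_j=0$. They also give $y_j>1$ when $u_j>0$. The equations $Dw=0$ read

$$v_1(y_1-y_2)=0,\qquad v_2\,y_2\,(u_1-u_2)=0.$$

There are three cases.

- If $u_1=u_2$, then $y_1=y_2$, either by the first equation or by exactness at the endpoints. So $w=0$.
- If $u_1\ne u_2$ and $v_1=0$, then $v_2=0$ too, and $w$ equals $1$ or $\exp(1)-2$.
- If $u_1\ne u_2$ and $v_1\neq0$, then $v_2=0$ and $y_2=y_1>1$. So $u_2=1$ and $w=y_2(1-u_1)>0$.

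Thus $\alpha_w=0$, and one round certifies the inequality.

**Example 3.** The optimality conditions of the objective alone may give no information. On $[0,1]$, take one block $\mathbf y=(\mathrm{Ai},\mathrm{Ai}',\mathrm{Bi},\mathrm{Bi}')$, and let $W:=y_1y_4-y_2y_3-1/\pi$. The inequality $W\ge0$ holds on $\Gamma$, with equality everywhere. Since $DW$ is the zero polynomial, the template $W$ cuts nothing.

The auxiliary template $w:=-(1+u)W^2$ satisfies $Dw=-vW^2$. With control points $\{0,1\}$, the equation $v=0$ implies $W=0$. Hence $\alpha_w=0$, and the cut $w\ge0$ yields $W=0$.

## 6 Conclusion

Once templates are bounded over their stationary points, the maxplus template method converges finitely for every compact problem whose special functions solve polynomial differential equations.

The result is an existence theorem. It bounds the number of rounds, but not the number of control points or the degrees of the templates, and it gives no procedure for finding the control points. Checking an exact certificate also uses the exact values of the special functions at those points. Some information of this kind is unavoidable, since $K$ may be a single point. Effective bounds, and a practical rule for choosing templates, are left for further work.

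## A Appendix: Proof of Proposition 1

We argue by induction on the dimension of an algebraic set $V$ containing the points where the closure of $S$ meets $\Gamma$. Near a generic point of $V$, the integral manifolds of the $D_j$ that meet $V$ fill out an analytic manifold. The templates confine $\xi$ to a thin neighborhood of that manifold. They are chosen so that their own negative stationary points are easier to remove than $S$.

### A.1 Preliminary Results

We use standard properties of semialgebraic sets and of nonsingular points of real algebraic sets [7]. We also use two facts about subanalytic sets [5, 8].

- **Łojasiewicz's inequality.** If $g,h$ are continuous subanalytic functions on a compact subanalytic set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|^\kappa\le C|h|$ for some $C$ and some integer $\kappa\geq1$.
- **Curve selection.** If $E$ is semianalytic and $b\in\overline E$, there is an analytic arc $\chi:[0,1]\to\mathbb R^M$ with $\chi(0)=b$ and $\chi((0,1])\subset E$.

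We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

**Definition 2.** A set $S\subset\mathbb R^M$ is *$\ell$-removable* if $S\cap T_p^\ell=\emptyset$ for some $p$. Its *contact set* is $\operatorname{ct}(S):=\overline S\cap\Gamma$. For a polynomial $w$, we put $\operatorname{Crit}^-(w):=\{w<0,\ Dw=0\}$.

**Lemma 2.**

1. *Subsets and finite unions of $\ell$-removable sets are $\ell$-removable. An $\ell$-removable set is $(\ell+1)$-removable.*
2. *If $\operatorname{ct}(S)=\emptyset$, then $S$ is $0$-removable.*
3. *If every point of $\operatorname{ct}(S)$ has a neighborhood $U$ such that $S\cap U$ is $\ell$-removable, then $S$ is $\ell$-removable.*
4. *If $\operatorname{Crit}^-(w)$ is $\ell$-removable, then $\{w<0\}$ is $(\ell+1)$-removable.*

*Proof.* Item 1 follows from monotonicity. In item 2, $S$ is at positive distance from $\Gamma$, so we apply (3.2) with sufficiently dense control points. Item 3 follows from items 1 and 2 and the compactness of $\operatorname{ct}(S)$. For item 4, add $w$ to a precision that removes $\operatorname{Crit}^-(w)$. Then $\alpha_w\ge0$ in round $\ell+1$. ∎

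We prove the following statement for $q=0,\dots,M$. The case $q=M$ is Proposition 1.

> $(H_q)$ If $S$ is semialgebraic, $S\cap\Gamma=\emptyset$, and $\operatorname{ct}(S)$ lies in a real algebraic set $V$ of dimension at most $q$, then $S$ is $(2q+1)$-removable.

By Lemma 2, we may assume that $S$ is bounded. We may also assume that $V$ is irreducible. Indeed, split $S$ according to which irreducible component of $V$ is nearest; the contact set of each piece lies in the corresponding component. Finally, we may assume that $V$ meets $\Gamma$, since otherwise the contact set is empty.

Łojasiewicz's inequality on $\overline S$ gives an integer $\kappa\ge1$ such that

$$\operatorname{dist}(\xi,V)^\kappa\lesssim\operatorname{dist}(\xi,\Gamma)\qquad(\xi\in S).\tag{A.1}$$

### A.2 The Case of a Point

We prove $(H_0)$. Here $V=\{a\}$ with $a\in\Gamma$. Since the $D_j$ commute and are independent at $a$, there are analytic coordinates $(t,\delta)$ centered at $a$ in which they span the same spaces as the $\partial/\partial t_i$. Locally, $\Gamma=\{\delta=0\}$.

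Put $m:=\kappa+1$ and $G:=|\xi-a|^2$. Let $Q$ be the Taylor polynomial of degree $2m$ of the map $\xi\mapsto\delta(\xi)$ at $a$. On $\Gamma$, we have $Q=O(|\xi-a|^{2m+1})$. Hence, for large $C$, the polynomial

$$w:=CG^m-|Q|^2$$

is positive on $\Gamma\setminus\{a\}$. It vanishes at $a$.

Near $a$, the inequality $w\ge0$ implies $\operatorname{dist}(\xi,\Gamma)\lesssim|\delta|\lesssim|\xi-a|^{\kappa+1}$. By (A.1), and because $a\notin S$, the set $S\cap\{w\ge0\}$ has empty contact set.

Choose control points $s$ that include the $u$-coordinates of $a$. By (3.2), $|\delta|\lesssim|\xi-a|^2$ on $T^0(s)$ near $a$. Let $Y:=\sum_it_i\,\partial/\partial t_i$. On that part of $T^0(s)$,

$$YG=2G+O(|\xi-a|^3),\qquad YQ=Y(Q-\delta)=O(|\xi-a|^{2m+1}).$$

It follows that $Yw>0$ there, for $\xi\ne a$ close enough to $a$. Since $Y$ is a combination of the $D_j$, the set $\operatorname{Crit}^-(w)\cap T^0(s)$ does not accumulate at $a$. It does not accumulate at any other point of $\Gamma$, because $w$ is positive at those points.

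Thus $\operatorname{Crit}^-(w)$ is $0$-removable. By Lemma 2, $\{w<0\}$ is $1$-removable, and so is $S$. ∎

### A.3 Local Structure along an Algebraic Set

Let $V$ be irreducible of dimension $q\ge1$, and assume that it meets $\Gamma$. Let $G$ be the sum of the squares of a finite set of generators of its ideal $\mathcal I(V)$. Write $\mathcal F_b$ for the span of the vectors $D_j(b)$.

Let $V_0$ be the set of nonsingular points $b\in V$ at which $\dim\mathcal F_b=N$ and $\dim(T_bV+\mathcal F_b)$ is maximal. These are rank conditions on polynomial matrices, so $V\setminus V_0$ is a proper algebraic subset of $V$.

Near each $b\in V_0$, there are analytic *adapted coordinates* $(\theta,t,\eta,\delta)$ such that

$$\mathcal F=\operatorname{span}(\partial_\theta,\partial_t),\qquad V=\{t=0,\ \delta=0\},\qquad G\asymp|t|^2+|\delta|^2 .\tag{A.2}$$

To construct them, take a local submersion whose fibers are the integral manifolds of $\mathcal F$. Its restriction to $V$ has constant rank. By the constant rank theorem, its target has coordinates $(\eta,\delta)$ such that $\delta$ vanishes on $V$ and $\eta|_V$ is a submersion. Complete $\eta$ to coordinates $(\theta,\eta)$ on $V$, and complete $\delta$ to independent equations $(t,\delta)$ of $V$.

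The length $c$ of $\delta$ does not depend on $b$. Any of the four groups of coordinates may be empty, with the usual conventions. If the coordinates are centered at a point of $\Gamma$, then locally $\Gamma=\{\eta=0,\delta=0\}$. In that case $\theta$ parametrizes $V\cap\Gamma$.

The functions $\delta$ are usually transcendental. We approximate them by elements of the ideals

$$\mathcal I_d:=\{P\in\mathbb R[\xi]:\ D^\beta P\in\mathcal I(V)\text{ for all }|\beta|<d\}.$$

Every neighborhood in $V$ of a nonsingular point is Zariski dense in $V$. Hence, in any one adapted chart, $P\in\mathcal I_d$ if and only if the restriction of $P$ to $\{\delta=0\}$ vanishes to order at least $d$ along $\{t=0\}$. In particular, a vector $Q\in(\mathcal I_d)^c$ has in every adapted chart the form

$$Q=B\delta+\sum_{|\beta|=d}t^\beta Q_\beta,\tag{A.3}$$

where the matrix $B$ and the vectors $Q_\beta$ are analytic.

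**Lemma 3.** *For every $a\in V_0$, every adapted chart at $a$ and every $d\ge1$, some $Q\in(\mathcal I_d)^c$ has the same differential as $\delta$ at $a$.*

*Proof.* Since $a$ is nonsingular, there are vectors $g$ and $Q$ with entries in $\mathcal I(V)=\mathcal I_1$ whose differentials at $a$ are those of $t$ and $\delta$, respectively. This settles $d=1$.

Choose constant combinations $X_i'$ of the $D_j$ with $X_i'(a)=\partial/\partial t_i$. Let $E:=(X_i'g_j)_{i,j}$, $\Delta:=\det E$ and $X_i:=\sum_l\operatorname{adj}(E)_{il}X_l'$. Then $\Delta(a)=1$, $X_ig_i=\Delta$, and $X_ig_j=0$ for $i\ne j$.

Suppose that $Q\in(\mathcal I_d)^c$ has the required differential. Define the polynomial vector

$$Q':=\Delta^dQ-\sum_{|\beta|=d}\frac{g^\beta\,X^\beta Q}{\beta!},$$

where the factors of $X^\beta$ are taken in any fixed order.

The $X_i$ are tangent to $\{\delta=0\}$. On this manifold, near $a$, the $g_i$ are independent equations of $V$. So we can write $Q=\sum_{|\beta|=d}g^\beta R_\beta$ there, with analytic $R_\beta$. Leibniz's rule gives $X^\beta Q=\beta!\,\Delta^dR_\beta$ on $V$. Hence the restriction of $Q'$ to $\{\delta=0\}$ vanishes to order $d+1$ along $V$, that is, $Q'\in(\mathcal I_{d+1})^c$.

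The differential at $a$ is unchanged. This is clear for $d\ge2$, and for $d=1$ it follows from $X_iQ(a)=0$. ∎

The next lemma shows that, generically, $S$ avoids a thin neighborhood of $\{\delta=0\}$. The device of using Łojasiewicz's inequality to replace analytic functions by Taylor polynomials at a variable point is taken from Gabrielov [9].

**Lemma 4.** *Let $S$ be bounded, semialgebraic and disjoint from $\Gamma$, with $\operatorname{ct}(S)\subset V$. There are an integer $m\ge2$ and a proper algebraic subset $V_1\subset V$, containing $V\setminus V_0$, with the following property. No point $b\in(\Gamma\cap V)\setminus V_1$ is the limit of a sequence in $S$ along which $|\delta|\lesssim|t|^m$, in adapted coordinates near $b$.*

*Proof.* Take $\kappa$ from (A.1) and put $m:=2\kappa+2$. For $\tau\in\mathbb R^N$, let $\varphi_\tau$ be the joint flow of the $D_j$. Its Taylor polynomial

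$$\Phi(b,\tau):=\sum_{|\beta|<m}\frac{\tau^\beta}{\beta!}(D^\beta\xi)(b)$$

is polynomial in $(b,\tau)$, and $\varphi_\tau(b)=\Phi(b,\tau)+O(|\tau|^m)$ locally uniformly in $b$.

For $b\in V$, let $\rho(b)$ be the infimum of $1$ and of all the norms $|\tau|$ for which some $\xi\in S$ satisfies

$$|\xi-\Phi(b,\tau)|\le|\tau|^{m-1},\qquad|\tau|^2\le\operatorname{dist}(\xi,V).\tag{A.4}$$

The function $\rho$ is semialgebraic. Its points of discontinuity therefore lie in a proper algebraic subset of $V$. Let $V_1$ be the union of that subset and $V\setminus V_0$.

We claim that $\rho(b)>0$ for $b\in\Gamma\cap V$. Suppose that (A.4) holds with $|\tau|\le1$. Then $\tau\ne0$, because $b\notin S$. Since $\varphi_\tau(b)\in\Gamma$, inequality (A.1) gives

$$|\tau|^{2\kappa}\le\operatorname{dist}(\xi,V)^\kappa\lesssim\operatorname{dist}(\xi,\Gamma)\lesssim|\tau|^{2\kappa+1}.$$

So $|\tau|$ is bounded below, which proves the claim.

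Now suppose that points $\xi=(\theta,t,\eta,\delta)\in S$ tend to $b\in(\Gamma\cap V)\setminus V_1$, with $|\delta|\lesssim|t|^m$. Put $b':=(\theta,0,\eta,0)\in V$. The point $(\theta,t,\eta,0)$ lies on the same local integral manifold as $b'$. Hence it equals $\varphi_\tau(b')$ for some $\tau$ with $|\tau|\asymp|t|$. It follows that

$$|\xi-\Phi(b',\tau)|\lesssim|\tau|^m,\qquad|\tau|\lesssim\operatorname{dist}(\xi,V).$$

Thus (A.4) eventually holds at $b'$, and $\rho(b')\le|\tau|\to0$. Since $b'\to b$ and $\rho$ is continuous at $b$, this contradicts the claim. ∎

We now locate the negative stationary points of the templates that will be used.

**Lemma 5.** *Let $m\ge2$, $C>0$ and $b\in V_0$. Let $Q\in(\mathcal I_{m+1})^c$ have independent differentials at $b$. Suppose that a polynomial $w$ can be written near $b$ as*

$$w=CG^m-Q^{\mathsf T}\Psi Q,$$

*where $\Psi$ is an analytic symmetric positive definite matrix. With $B$ as in (A.3), put $A:=B^{\mathsf T}\Psi B$.*

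1. *Near $b$, the inequality $w\ge0$ implies $|\delta|\lesssim|t|^m$.*
2. *If $b$ is in the closure of $\operatorname{Crit}^-(w)$, there is a vector $\nu\ne0$ such that $\nu^{\mathsf T}\,\partial_{\theta_i}A(b)\,\nu=0$ for all $i$.*

*Proof.* The matrix $B(b)$ is invertible. If $w\ge0$, then

$$|\delta|^2\lesssim|Q|^2+|t|^{2m+2}\lesssim|t|^{2m}+|\delta|^{2m}.$$

Since $m\ge2$, the last term can be absorbed in the left side. This proves item 1.

For item 2, all estimates are taken along a sequence in $\operatorname{Crit}^-(w)$ that tends to $b$. Its points lie outside $V$, since $w$ vanishes on $V$. From $w<0$ we get $G^m\lesssim|\delta|^2+|t|^{2m+2}$. As $|t|^{2m+2}=o(G^m)$, we obtain

$$0<G^m\lesssim|\delta|^2,\qquad|t|^{m+1}=o(|\delta|).\tag{A.5}$$

Let $X$ be one of the fields $\partial_{\theta_i}$, or the field $Y:=\sum_it_i\partial_{t_i}$. Then $Xw=0$ along the sequence, and $X\delta=0$. Moreover, $X$ preserves the ideals $(t)$ and $(\delta)$ of analytic germs at $b$. The difference $Q^{\mathsf T}\Psi Q-\delta^{\mathsf T}A\delta$ belongs to $(\delta)(t)^{m+1}+(t)^{2m+2}$, so its derivative along $X$ is $o(|\delta|^2)$ by (A.5). Therefore

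$$CmG^{m-1}XG=\delta^{\mathsf T}(XA)\,\delta+o(|\delta|^2).\tag{A.6}$$

First take $X=Y$. Since $YA=O(|t|)$, we get $G^{m-1}YG=o(|\delta|^2)$. Euler's identity for the quadratic part of $G$ in $(t,\delta)$ gives

$$YG=2G+o(G)+O(|\delta|G^{1/2}).$$

By (A.5), $|\delta|G^{m-1/2}\lesssim|\delta|^2G^{(m-1)/2}=o(|\delta|^2)$. These three estimates together yield $G^m=o(|\delta|^2)$.

Now take $X=\partial_{\theta_i}$. Since $XG=O(G)$, equation (A.6) becomes $\delta^{\mathsf T}(\partial_{\theta_i}A)\delta=o(|\delta|^2)$. Any limit point $\nu$ of $\delta/|\delta|$ has the required property. ∎

We record one more consequence of (A.2) and (A.3). If $Q\in(\mathcal I_{m+1})^c$, then

$$|Q|^2\lesssim G^{m+1}\quad\text{on }\Gamma,\text{ near each point of }\Gamma\cap V_0.\tag{A.7}$$

### A.4 The Induction Step

Assume $(H_{q-1})$, and keep $V$ as in Sect. A.3. Every proper algebraic subset of $V$ has dimension less than $q$.

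**Step 1. A semialgebraic set $S$ disjoint from $\Gamma$, with $\operatorname{ct}(S)\subset V_0$, is $2q$-removable.**

We may assume that $S$ is bounded. Take $m$ and $V_1$ from Lemma 4. Fix $a\in\operatorname{ct}(S)$ and adapted coordinates centered at $a$.

Lemma 3 gives $Q\in(\mathcal I_{m+1})^c$ with $B(a)=\mathrm{Id}$. Multiply $Q$ by the affine matrix function $\mathrm{Id}-\mathrm dB(a)[\xi-a]$. After this change, we also have $\mathrm dB(a)=0$. Define

$$w:=G^m-(\varepsilon^2-|\xi-a|^2)\,|Q|^2 .$$

Let $U$ be the closed ball of center $a$ and radius $\varepsilon$. For small $\varepsilon$, this ball lies in the chart, $V\cap U\subset V_0$, and $B$ is invertible on $U$. By (A.7), we may also assume that $w>0$ on $(\Gamma\cap U)\setminus V$. In addition, $w=0$ on $V$ and $w\ge0$ outside $U$. Hence $\operatorname{Crit}^-(w)$ is disjoint from $\Gamma$, and its contact set lies in $V\cap U$.

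Lemma 5 applies at the points of $V$ in the interior of $U$, with $A=(\varepsilon^2-|\xi-a|^2)B^{\mathsf T}B$. Let $X:=\sum_i\theta_i\partial_{\theta_i}$. On $V\cap\Gamma$ near $a$,

$$X|\xi-a|^2\asymp|\theta|^2,\qquad X(B^{\mathsf T}B)=O(|\theta|^2),$$

with constants independent of $\varepsilon$. On $V\cap\Gamma\cap U$, we therefore have

$$XA=-\big(X|\xi-a|^2\big)B^{\mathsf T}B+O(\varepsilon^2|\theta|^2).$$

For small $\varepsilon$, this matrix is negative definite except at $a$. Lemma 5(2) then gives

$$\operatorname{ct}(\operatorname{Crit}^-(w))\subset\{a\}\cup(V\cap\partial U).$$

The right side is an algebraic set of dimension less than $q$, because $q\ge1$ and $V\not\subset\partial U$. By $(H_{q-1})$ and Lemma 2(4), the set $\{w<0\}$ is $2q$-removable.

By Lemmas 4 and 5(1), the contact set of $S\cap\{w\ge0\}\cap\{|\xi-a|<\varepsilon/2\}$ lies in $V_1$. So this set is $(2q-1)$-removable. It follows that $S\cap\{|\xi-a|<\varepsilon/2\}$ is $2q$-removable. Lemma 2(3) completes Step 1.

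**Step 2. A semialgebraic set $S$ disjoint from $\Gamma$, with $\operatorname{ct}(S)\subset V$, is $(2q+1)$-removable.**

Again assume that $S$ is bounded, and take $m$ and $V_1$ from Lemma 4. By Lemma 3, choose $Q\in(\mathcal I_{m+1})^c$ with independent differentials at some point of $V_0$. Let $h_0\ge0$ be a polynomial with zero set $V_1$. Writing $J$ for Jacobian matrices in the variables $\xi$, put

$$H:=JQ\,(JQ)^{\mathsf T},\qquad h:=h_0\det H,\qquad R:=h_0\,Q^{\mathsf T}\operatorname{adj}(H)\,Q .$$

The polynomials $h$ and $R$ are nonnegative. By irreducibility, $V\cap\{h=0\}$ is a proper algebraic subset of $V$. Also, $V\cap\{h>0\}\subset V\setminus V_1\subset V_0$.

*The template.* Define $\psi$ on $\Gamma$ by $\psi:=hG^m/(G^m+R)$ outside $V$, and $\psi:=h$ on $V$. This function is subanalytic and has the same zeros as $h|_\Gamma$. It is continuous: this follows from (A.7) at the points of $V$ where $h>0$, and from $0\le\psi\le h$ where $h=0$.

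Łojasiewicz's inequality gives $h^{\lambda+1}\lesssim\psi$ for some integer $\lambda\ge1$. Hence $h^\lambda R\lesssim G^m$ on $\Gamma$. For large $C$, the polynomial

$$w:=CG^m-h^\lambda R$$

is thus positive on $\Gamma\setminus V$, and it vanishes on $V$. So $\operatorname{Crit}^-(w)$ is disjoint from $\Gamma$, and its contact set lies in $V$.

At the points of $V\cap\{h>0\}$, Lemma 5 applies with $\Psi=h^{\lambda+1}H^{-1}$. By Lemmas 4 and 5(1), the contact set of $S\cap\{w\ge0\}$ lies in $V\cap\{h=0\}$. Thus $S\cap\{w\ge0\}$ is $(2q-1)$-removable. By Lemma 2, it remains to prove that $\operatorname{Crit}^-(w)$ is $2q$-removable.

*Its stationary points.* Let $E:=\operatorname{ct}(\operatorname{Crit}^-(w))\cap\{h>0\}$. We claim that $h$ is bounded below on $E$ by a positive constant.

Take $b\in E$ and adapted coordinates near $b$. On $V$ we have $JQ=B\,J\delta$, so the matrix of Lemma 5 satisfies

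$$A=h^{\lambda+1}P^{-1}\ \text{ on }V,\qquad\text{where }P:=J\delta\,(J\delta)^{\mathsf T}.$$

Differentiating the identity $D_j\delta=0$ gives $D_j(J\delta)=-J\delta\,JD_j$, where $JD_j$ is the Jacobian of the vector field $D_j$. Hence

$$D_jP=-J\delta\,\big(JD_j+(JD_j)^{\mathsf T}\big)(J\delta)^{\mathsf T}.$$

The $D_j$ form a frame on the compact manifold $\Gamma$. So there is a constant $L$, independent of $b$ and of the chart, such that

$$-L|X|\,P\preceq XP\preceq L|X|\,P\qquad\text{for all }X\in T_b\Gamma .$$

The same bounds hold with $P^{-1}$ in place of $P$, because $X(P^{-1})=-P^{-1}(XP)P^{-1}$.

Lemma 5(2) gives $\nu\ne0$ such that $X\big(h^{\lambda+1}\nu^{\mathsf T}P^{-1}\nu\big)=0$ for all $X\in T_b(V\cap\Gamma)$. We conclude that

$$|Xh|\le L|X|\,h(b)\qquad\text{for all }b\in E,\ X\in T_b(V\cap\Gamma).\tag{A.8}$$

Suppose that the claim fails. The set $E$ is semianalytic and bounded, so curve selection gives an analytic arc $\chi$ with $h(\chi(0))=0$ and $\chi((0,1])\subset E\subset V\cap\Gamma$. By (A.8), $|(h\circ\chi)'|\lesssim h\circ\chi$. Gronwall's lemma gives $h\circ\chi\equiv0$, which contradicts $h>0$ on $E$. The claim is proved.

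Choose $\varepsilon>0$ with $h>\varepsilon$ on $E$, and split $\operatorname{Crit}^-(w)$ into two parts.

- The part where $h\le\varepsilon$ has its contact set in $V\cap\{h=0\}$. It is $(2q-1)$-removable by $(H_{q-1})$.
- The part where $h\ge\varepsilon$ has its contact set in $V_0$. It is $2q$-removable by Step 1.

Thus $\operatorname{Crit}^-(w)$ is $2q$-removable. This proves $(H_q)$ and completes the proof of Proposition 1. ∎
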